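# What Do Messages on Loops Reveal? Generic Recovery of Exact Belief from One Agent's Log

Claude

*Autonomous unpublished manuscript*

## Abstract

The first messages passed on a loop of agents can leave their coherent beliefs undetermined. This fact has been used to justify the hypertree organization of multiply sectioned Bayesian networks. We ask whether the missing information arrives if the agents simply continue.

We study ordinary sum-product messages on any connected network whose variables all have k values. One agent records its incoming messages exactly. It knows the graph, the schedule and its own table. Under a random schedule, a finite part of this log almost surely determines the agent's exact belief, for almost all positive tables, by a rational formula. If restarts are allowed, a fixed schedule of (k+1)^Δ (kn)^{O(1)} messages suffices on n vertices of maximum degree Δ.

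The same log determines the other agents' tables, once pendant trees are summed out, up to a change of basis on each link. The results concern information, and we do not claim efficient or numerically stable decoding.

## 1 Introduction

Multiply sectioned Bayesian networks (MSBNs) organize cooperating agents into a hypertree. The necessity analysis in (1), developed further in (2), supports this restriction with three agents on a loop. Its Theorem 4 gives infinitely many knowledge states that produce the same messages after an observation. Its Example 5 shows that such states can call for different beliefs.

That argument examines only the first messages. If the agents continue, their messages may settle at wrong values, but each agent will have seen a whole sequence of them. Does this sequence contain its coherent belief? We show that it does for almost all tables and almost all random schedules, provided that the variables have equal numbers of values. The other agents need only apply the usual rule to their latest messages.

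The closest earlier work is by Weiss (3), who showed that nodes on a single loop can correct their marginals using the messages they receive. We know of no such result for general graphs. Other exact methods sum corrections over the whole network (4), clamp variables (5), or enlarge the neighborhoods used by messages (6). Kearns et al. (7) note that ordinary messages leak information, and give cryptographic remedies.

We borrow three ideas. Recovering a system up to a change of basis comes from realization theory (8). Invariance under dual changes of basis is standard for factor graphs (4; 9). Using a descending chain of algebraic sets to obtain one finite experiment comes from polynomial observability (10).

Section 2 defines the model. Section 3 constructs schedules that vary one message at a time, and Section 4 applies them to a single loop. Sections 5 and 6 prove the general results. Section 7 draws the consequence for privacy.

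## 2 Overview of message passing

**Definition 1** A *network* is a connected simple graph G with n vertices and maximum degree Δ. Each link carries a variable with values 1, …, k, where k ≥ 2. Each vertex v has a table T_v over the variables on its links, and is one of two kinds:

- An *agent* has a strictly positive table.
- A *relay* has a table equal to 1 when all its variables agree, and 0 otherwise.

Every cycle contains an agent. The joint belief is proportional to ∏ T_v, and the *coherent belief* b_v is its marginal on the links of v. The collection T is a *knowledge state*. It is *generic* if the entries of the agents' tables are algebraically independent over ℚ.

Private variables and evidence are summed into the tables. Without relays, G is a junction graph with disjoint separators, so every loop is nondegenerate in the sense of (1). With relays, the definition covers every connected factor graph with k-valued variables and positive factors. Nongeneric states have Lebesgue measure zero.

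Each direction uv of a link has a *register* m_uv, initially the all-ones vector. To update the register vw is to set

m_vw(x_vw) = Σ T_v(x) ∏_{u≠w} m_uv(x_uv),

where the sum is over the other variables of v. With the other registers fixed, this applies a k × k matrix to m_uv. We call that matrix the *slice* from uv to vw.

A *schedule* is a sequence of steps, each updating a set of registers simultaneously. A *word* is a finite schedule with one register per step. We write x ∝ y when x is a nonzero multiple of y.

Fix a vertex o, the *observer*. Its *log* lists the contents of the registers into o at every step, normalized to sum to one. The proofs use unnormalized vectors, so two systems have the same log when these contents are proportional.

**Definition 2** A link is *pendant* if it is a bridge whose side away from o contains no cycle. The *core* H is obtained by deleting all pendant links and the vertices beyond them. For v in H, the *reduced table* R_v is T_v multiplied by the tables of the deleted trees attached to v, with the deleted links summed out.

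**Definition 3** A *rival* of T is an assignment T′ of complex tables with T′_o = T_o that never produces a zero message. It is *equivalent* to T if:

(a) the two systems have proportional exact messages into o on its pendant links; and

(b) there are invertible matrices γ_vu, one for each end v of each link of H, such that

R′_v ∝ (⊗_u γ_vu) R_v,  γ_uv = γ_vu^{−⊤},  γ_ou = I.

Here γ_vu acts on the index of R_v belonging to the link vu. Every knowledge state with the same table at o is a rival. Since (γa)·(γ^{−⊤}b) = a·b, the matrices cancel when a link is summed out. Hence an equivalent rival has the same coherent belief at o.

## 3 On varying one message at a time

A *frame* is a list of k+1 vectors in ℂ^k, any k of which are linearly independent. We shall repeatedly use the following fact.

**(F)** If L and L′ are linear maps on ℂ^k, L is injective, and L′x_j ∝ Lx_j on a frame x_0, …, x_k, then L′ ∝ L.

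Indeed, write L′x_j = c_j Lx_j and x_0 = Σ_{j≥1} α_j x_j. Every α_j is nonzero, and comparing coefficients in L′x_0 gives c_j = c_0.

**Lemma 4** Let T be generic.

(a) After any finite schedule, every slice is invertible.

(b) Suppose that the link uv lies on a cycle, or is a bridge with a cycle on the side of u. Let y ≠ u be a neighbor of v. There are words μ_0, …, μ_k of length at most (k+1)n, independent of T, such that:

1. They write no register into v except uv, and no register into y except possibly vy.
2. Applied separately after any one finite schedule, they leave k+1 vectors in uv that form a frame.

We call these words the *probes for uv that spare y*. They do not disturb the other inputs of v. Nor do they change what y would send to v next.

*Proof:* Suppose first that uv lies on a cycle. If y and u are connected in G − v, choose a cycle v, y, …, u, v. Otherwise choose any cycle through uv, which then avoids y. A *lap* updates the registers of this cycle in order, ending with uv. Let μ_j consist of j laps.

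If uv is a bridge, choose a cycle on the side of u and a shortest path from it to u. Let μ_j make j laps of that cycle, starting and ending at the first vertex of the path. It then updates the registers along the path, and finally uv.

Property 1 holds in both cases. Also, μ_j leaves a vector BA^j m in uv. Here m is a register's initial content, A is the product of the slices around the cycle, and B is a product of slices or the identity. None of m, A, B depends on j.

All the required determinants are integer polynomials in the agents' entries. It suffices to make them nonzero at one point. Give each agent the table equal to z when all its variables equal z, and 0 when they disagree. Every message then has the form (z^N)_{z=1..k}, and every slice has the form diag(z^N), for some N ≥ 0. This proves (a).

Since the cycle contains an agent, BA^j m = (z^{N+jN′})_z with N′ ≥ 1. Any k of these vectors form a generalized Vandermonde matrix with distinct positive nodes and distinct exponents. Such a matrix is nonsingular. □

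## 4 On a single loop

The idea of this section is that of Weiss (3). We give a finite formula and an exact count.

**Theorem 5** Let G be a cycle of agents and let T be generic. There is a schedule under which b_o is a rational function of T_o and k+1 received messages. Under no schedule is it a rational function of T_o and at most k received messages.

*Proof:* Let E be the product of the other agents' tables, in order around the loop. With matching indices, b_o is proportional to the entrywise product of T_o and E.

Pass a message around the loop k+1 times, starting at o. The observer knows the vectors x_j that it sends and the vectors y_j ∝ Ex_j that return. By Lemma 4, the x_j form a frame and E is invertible. With X = (x_1 … x_k) and Y = (y_1 … y_k), we obtain

E ∝ Y diag( (Y⁻¹y_0)_j / (X⁻¹x_0)_j ) X⁻¹.

Conversely, the entries of E are algebraically independent over ℚ(T_o), as one sees by specializing all but one of its factors to I. So b_o has transcendence degree k² − 1 over that field. But k normalized messages supply at most k(k−1). □

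**Example 6** Split the joint distribution in Example 5 of (1) into the tables p(a,b), p(c|a) and p(d_0|b,c). Let A_0 send a message three times along A_0, A_1, A_2, A_0.

The returning messages give b_0 the weights 0.420, 0.402, 0.398 in the first knowledge state, and 0.449, 0.459, 0.457 in the second. Applied to the unrounded messages, the formula gives p(a_1|d_0) = 0.666 and 0.878, respectively. These are the coherent values reported in (1).

## 5 On networks with many loops

In a general network, the observer sees products of hidden messages passed through unknown tables. We separate these factors with the probes.

**Theorem 7** For every G, k and o there is a list of *test words*, of total length (k+1)^Δ (kn)^{O(1)}, with the following property. Let T be generic and let ρ be any finite schedule. If a rival has the same log as T on ρw for every test word w, then it is equivalent to T.

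Taking ρ empty gives a fixed schedule with a restart between test words. The proof works outward from the observer. At each vertex, it shows that the rival's incoming messages are fixed linear images of the true ones. It then shows that the linear maps for the two directions of a link are dual.

*Proof:* We specify the test words as we proceed. Primes denote the rival.

Let σ update the registers directed toward o on pendant links, from the leaves inward. Afterwards these registers hold exact messages and never change. The opposite registers have no effect on H. So after ρσ, both systems run on H with their reduced tables.

Make σ a test word. This gives Definition 3(a) and R′_o ∝ R_o. From now on, "after w" means after ρσw.

Fix a breadth-first tree of H rooted at o, and let p(v) be the parent of v. The other links of H are *chords*, and no chord touches o. Call a register uv of H *inward* if u is not the parent of v.

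Every v ≠ o in H has an inward register, since otherwise its parent link would be pendant. Lemma 4(b) applies to each such register uv. Indeed, if its link is a bridge, then u is a child of v, and the side of u contains a cycle.

For v ≠ o, let d_1, …, d_r be its inward registers and let e be the register from v to p(v). Write R_v[x_1, …, x_r] for the update of e when the d_i hold the x_i.

We shall assign an invertible matrix g_d to every inward register d, with g_d = I when d enters o. The systems are *aligned at v* if m′_d ∝ g_d m_d for every inward d entering v. We call v *matched* if they are aligned at v after the empty word, and

R′_v[g_{d_1}x_1, …, g_{d_r}x_r] = κ_v g_e R_v[x_1, …, x_r]  (1)

for all x_1, …, x_r and a constant κ_v ≠ 0. The observer counts as matched.

Let φ_a update the registers along the tree path from a to o. To *monitor* a word w is to make σπφ_a a test word for every prefix π of w and every vertex a of H.

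**Step 1: monitoring preserves alignment.** Let U be a set of matched vertices that contains the ancestors of its members. We claim that the systems are aligned throughout U after every prefix of a monitored word.

Use induction on the prefix π. Only an update of an inward register d entering some a in U needs attention. If a = o, the claim follows from the log.

Otherwise, follow π by φ_a. In the true system, o receives Sm_d, where S is a product of invertible slices. The other inward registers used along this path are aligned by induction. Applying equation (1) along the path shows that, in the rival, o receives a nonzero multiple of S g_d⁻¹ m′_d. The logs agree, so m′_d ∝ g_d m_d.

**Step 2: every vertex can be matched.** Suppose that all proper ancestors of v are matched. Let λ^i_0, …, λ^i_k be the probes for d_i that spare p(v). Let Λ consist of all prefixes of the words

λ^r_{j_r} ⋯ λ^1_{j_1},  0 ≤ j_1, …, j_r ≤ k.

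Let Θ consist of the words α, αμ and αμc. Here α is in Λ, μ is a probe for some d_i sparing a neighbor y of v, and c is the register yv. Monitor θe for every θ in Θ.

By Step 1, the systems are aligned at p(v) after θe. Therefore, after every θ in Θ,

R′_v[m′_{d_1}, …, m′_{d_r}] ∝ g_e R_v[m_{d_1}, …, m_{d_r}].  (2)

Fix i. For α in Λ, let S(α) and S′(α) be the two slices from d_i to e after α. Probes for d_i leave these slices unchanged and move m_{d_i} through a frame. By equation (2), the image of S′(α) therefore spans ℂ^k. So we may define the invertible matrix

Γ(α) = S′(α)⁻¹ g_e S(α).

We claim that Γ(α) is independent of α up to a scalar. Consider consecutive prefixes α and αc in Λ. The slices can change only if c = yv is an inward register other than d_i. In that case, take the probes μ_0, …, μ_k for d_i that spare y.

Let x_j and x′_j be the contents of d_i in the two systems after αμ_j. The slices are still S(α) and S′(α), so equation (2) gives

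x′_j ∝ Γ(α) x_j.

Now update c. The probe wrote no register that this update reads. Thus c receives the same value as it does after αc, in each system. The slices become S(αc) and S′(αc), while d_i is unchanged. Equation (2) for αμ_jc gives

x′_j ∝ Γ(αc) x_j.

Since the x_j form a frame, (F) yields Γ(αc) ∝ Γ(α), proving the claim.

Define g_{d_i} to be Γ at the empty word, and do this for every i. By equation (2) and the claim, the systems are aligned at v after every α in Λ.

It remains to prove equation (1). Put

Φ = g_e R_v[x_1, …, x_r],  Φ′ = R′_v[g_{d_1}x_1, …, g_{d_r}x_r].

We prove the following by induction on i. After any word λ^r_{j_r} ⋯ λ^{i+1}_{j_{i+1}}, fix the last r − i arguments at the true contents of their registers. Then Φ and Φ′ are proportional as functions of the first i arguments.

For i = 0, this is equation (2) together with alignment. To pass from i − 1 to i, append each of λ^i_0, …, λ^i_k. These move the i-th argument through a frame and leave the later arguments unchanged. Consider the linear map sending x_i to the resulting function of the first i − 1 arguments. For Φ this map is injective, because the slice from d_i to e is invertible. So (F) completes the induction.

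The case i = r is equation (1). Hence v is matched.

**Step 3: the changes of basis are dual.** Define γ_vu = g_vu if u = p(v), and γ_vu = g_uv^{−⊤} otherwise. Equation (1) says that

R′_v ∝ (⊗_u γ_vu) R_v.  (3)

This also holds at o, where all the matrices are I. On tree links, γ_uv = γ_vu^{−⊤} by definition. It remains to treat chords.

Let δ update every register vu of H with u ≠ p(v), in order of increasing depth of v. For each chord register vu, take its probes μ_j that spare p(u), and monitor the words δμ_j. By Step 1, the systems remain aligned everywhere along these words.

Once δ has reached a register vu, that register satisfies

m′_vu ∝ γ_vu m_vu  (4)

from then on. To see this, use induction on the updates. Each input yv to an update of vu satisfies m′_yv ∝ γ_vy^{−⊤} m_yv. For an inward input, this is alignment. For the input from p(v), it is equation (4) for a register that δ reached earlier. Substitution into equation (3) gives equation (4).

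For a chord register vu, alignment also gives m′_vu ∝ g_vu m_vu. The probes move m_vu through a frame. By (F),

γ_vu ∝ g_vu = γ_uv^{−⊤}.

After rescaling the matrices, Definition 3(b) holds.

Finally, each vertex contributes at most (k+1)^Δ words λ^r_{j_r} ⋯ λ^1_{j_1}. All other choices and all word lengths are polynomial in k and n. This gives the stated total length. □

## 6 On a single random run

Theorem 7 compares different continuations of the same history. A single run offers only one continuation, but this is enough.

Call a schedule *random* if its steps are independent and identically distributed, and each register has positive probability of being the only one updated. One example updates a uniformly chosen register at each step. Another is synchronous message passing in which each message is lost independently with a fixed probability strictly between 0 and 1.

**Theorem 8** For almost every outcome of a random schedule there is a finite time t with the following property. For every generic T, every rival with the same log up to time t is equivalent to T.

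*Proof:* Fix a generic T. Let V_t be the set of complex table assignments T′ with T′_o = T_o such that, at every step up to t, each message into o is linearly dependent with its counterpart under T.

Messages are polynomials in the tables, so V_t is an algebraic set. The sets V_t decrease. By the Hilbert basis theorem, they change only finitely often along any schedule.

Define V_t^w in the same way for the first t steps followed by a word w. Call t *complete* if V_t^w = V_t for every test word w. At a complete time, Theorem 7 applies to every rival in V_t, with ρ equal to the first t steps.

Let L ≥ 1 bound the lengths of the test words. Let ε > 0 be the least probability of a single-register step. If t is not complete, then with conditional probability at least ε^L the next steps spell a word w with V_t^w ≠ V_t. In that case V_{t+L} ≠ V_t.

Apply the conditional Borel–Cantelli lemma at times 0, L, 2L, …. On the event that no time is complete, V_t almost surely changes infinitely often. This is impossible, so a complete time almost surely exists.

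Any other generic state is the image of T under a field automorphism of ℂ. That automorphism carries V_t and V_t^w to their counterparts. Thus completeness depends only on the schedule. □

**Corollary 9** Take either the finite log of Theorem 8, or the logs of the test words of Theorem 7 with ρ empty. Then b_o is a rational function of T_o and these logs, with rational coefficients depending only on the network, the observer and the schedule. The formula holds for all knowledge states outside a proper algebraic set.

*Proof:* For generic T, let K be the field generated over ℚ by T_o and the logged numbers. If an automorphism τ of ℂ fixes K pointwise, then τ(T) is a rival with the same logs. It is therefore equivalent to T, so τ fixes b_o.

Every number outside the countable field K is moved by some such automorphism. Hence the entries of b_o lie in K. This gives a rational formula at T. Since T is generic, the formula is an identity wherever its denominators do not vanish. □

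The exceptional set cannot be removed.

**Example 10** On a triangle of agents with binary variables, let agent i have the table 1 + θ_i xy, where x, y ∈ {−1, 1} and |θ_i| < 1. Every message is uniform under every schedule. Yet

b_0 ∝ (1 + θ_0 xy)(1 + θ_1θ_2 xy).

For these states, the ambiguity identified in (1) lasts forever.

## 7 On privacy of agents

The logs above determine every reduced table up to changes of basis. When variables are shared widely enough, those changes amount to renaming values.

**Corollary 11** Suppose that every link of H has an endpoint that is a relay with at least three links in H. For generic T, the logs in Corollary 9 determine the joint belief over all variables of H, up to a permutation of the values of each variable.

*Proof:* Let T′ be a knowledge state with the same T_o and the same logs. It is equivalent to T. At a relay of the stated kind, both reduced tables are diagonal with positive diagonal entries.

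Contract one index of such a table with a vector. The result is a nonzero product of one-variable functions exactly when that vector has one nonzero entry. Changes of basis on the remaining indices preserve this property. So each γ at the relay is a product PD of a permutation matrix and a diagonal matrix. (This is the simplest case of uniqueness of tensor decompositions (11).)

The matrix at the other end of the link is PD⁻¹. In the product of all reduced tables, the diagonal factors cancel and only the permutations remain. □

For example, consider a generic pairwise Markov network on a connected graph of minimum degree at least three. Any one node of its factor graph eventually learns the entire joint distribution, up to the names of the values. By contrast, the usual two-pass schedule on a hypertree delivers just one message on each link into an agent.

## 8 Conclusion

Our general results rest on the following assumptions:

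1. All link variables have the same number of values.
2. The agents' tables are generic and remain fixed.
3. The observer knows the graph, the schedule and its own table.
4. It records its incoming messages exactly.
5. The schedule is random, or consists of the specified test words with restarts.

Under these assumptions, ordinary messages carry each agent's coherent belief through any number of loops. They also disclose the reduced tables of the other agents, up to changes of basis. In this setting, the case for a hypertree rests on privacy and efficiency, since the information needed for coherence does arrive.

We have not given a useful bound on the length of a single random run. We also leave open unequal variable sizes, noisy messages, and loss-free synchronous updating on networks with several loops.

## References

(1) The source paper: a study of the necessity of MSBNs for cooperative multi-agent distributed interpretation systems, Sections 4 and 5.

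(2) Y. Xiang and V. Lesser. On the role of multiply sectioned Bayesian networks to cooperative multiagent systems. *IEEE Transactions on Systems, Man, and Cybernetics, Part A*, 33, 2003.

(3) Y. Weiss. Correctness of local probability propagation in graphical models with loops. *Neural Computation*, 12, 2000.

(4) M. Chertkov and V. Chernyak. Loop series for discrete statistical models on graphs. *Journal of Statistical Mechanics*, 2006.

(5) D. Weitz. Counting independent sets up to the tree threshold. *STOC*, 2006.

(6) K. Yang, Z. Wang and H. Lan. Extended neighborhood message passing for inference in loopy factor graphs. arXiv:2610.13146, 2026.

(7) M. Kearns, J. Tan and J. Wortman. Privacy-preserving belief propagation and sampling. *NIPS*, 2007.

(8) J. Carlyle and A. Paz. Realizations by stochastic finite automata. *Journal of Computer and System Sciences*, 5, 1971.

(9) A. Al-Bashabsheh and Y. Mao. Normal factor graphs and holographic transformations. *IEEE Transactions on Information Theory*, 57, 2011.

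(10) E. Sontag. On the observability of polynomial systems, I: Finite-time problems. *SIAM Journal on Control and Optimization*, 17, 1979.

(11) J. Kruskal. Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra and its Applications*, 18, 1977.
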